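# The Price of Proportional Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a parliament that is elected by proportional representation and then decides $t$ independent binary topics by majority. Each voter votes for the nearest of $k$ party platforms. Fritsch and Wattenhofer studied how well two opposed parties can represent such voters, and asked what more parties can achieve. We answer this question, asymptotically in $t$, both for parties that compete for votes and for platforms placed as close to the voters as possible. To measure representativeness, we count the matches between voter opinions and the outcome, relative to direct democracy.

We prove that if $k\to\infty$ and $k=2^{(\alpha+o(1))t}$, the worst-case representativeness converges to $(1-m)/m$. Here $m\in[1/2,3/4]$ solves $H(m)-H(m-1/2)=\alpha$, and $H$ is the binary entropy. The limit is the same for the best equilibrium, the worst equilibrium and the optimal platforms. In particular, the guarantee stays at $1/3$ as long as $k$ grows subexponentially, and a guarantee of $0.9$ takes about $2^{0.82t}$ parties. The proof treats the platforms as a lossy code for the electorate. For electorates made of groups with independent opinions, the same approach determines the parliamentary margin on almost every topic in every equilibrium.

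## 1 Introduction

How many parties does a parliament need in order to decide as the voters themselves would? Two are not enough, since a party can hold the majority opinion on every topic and still lose to its exact opposite. The usual remedy is proportional representation. With more parties, every voter finds a better match, and the parties can form a new majority on each topic.

Figure 1 shows that this remedy can fail.

```
     voters           platform they vote for

   YYY YNN YNN
   YYY NYN NYN             YYY NNN NNN
   YYY NNY NNY

   YNN YYY YNN
   NYN YYY NYN             NNN YYY NNN
   NNY YYY NNY

   YNN YNN YYY
   NYN NYN YYY             NNN NNN YYY
   NNY NNY YYY
```

*Figure 1: Nine voters (rows) and three parties on nine topics (columns). Each voter differs from their own party on 2 topics, and from each other party on 6.*

Five of the nine voters favor Y ("Yes") on each topic. Every voter votes for the nearest party, and every party follows the majority of its own voters. Nevertheless, two thirds of the parliament favor N ("No") on each topic. The outcome matches 36 voter opinions, where direct democracy would match 45. Moreover, every single voter would prefer the opposite outcome.

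We call the ratio, here $36/45$, the representativeness of the outcome. This metric is due to Fritsch and Wattenhofer [10]. They showed that two opposed platforms can always be chosen such that the winner has representativeness at least $2/3-4/(3t)$, where $t$ is the number of topics. They left open what happens with more parties.

The answer depends on where the platforms come from. If they could be dictated freely, we would simply give every party the majority opinion on every topic. We therefore study two classical models. In the first, each party chooses its platform to maximize its vote share. In the second, the $k$ platforms minimize the total distance between the voters and their parties.

We show that the two models have the same asymptotic worst case, and we determine it exactly. With $k\to\infty$ parties and $\log_2 k/t\to\alpha$, the guaranteed representativeness converges to

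$$\rho(\alpha)=\frac{1-m}{m},\qquad\text{where } m\in[\tfrac12,\tfrac34] \text{ solves } H(m)-H(m-\tfrac12)=\alpha .$$

The guarantee holds for every voter matrix and every equilibrium. Conversely, there are voter matrices on which no equilibrium does better.

Since $\rho(0)=1/3$, a subexponential number of parties does not solve the problem. Every voter may favor Y on almost three quarters of the topics, while in every equilibrium the parliament decides N on almost all of them. This can happen even with only a constant number of voters per party. To recover the guarantee of $2/3$ that two well-chosen opposed parties provide, about $2^{0.502t}$ competing parties are needed.

Such failures are not confined to specially constructed voter matrices. Suppose the electorate consists of a few groups, and opinions are independent within each group. For exponentially many parties, we give a formula for the margins in parliament that holds in all equilibria. The margins of each group are amplified by a factor that grows with the group's internal disagreement. A divided group with a slight leaning can thus overturn the majority on almost every topic.

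## 2 Related Work

The conflict between voting on topics and voting on platforms is described by the paradoxes of Anscombe [1] and Ostrogorski [18]. Wagner [21] showed that an average majority of $3/4$ rules out the former. The quantitative study began with [10], and was continued for algorithms [6] and for weighted topics [2]. These papers concern votes between two proposals. It is also well known that about a quarter of the voters can win a two-stage majority vote if they are suitably divided into districts [16]. In our setting nobody draws the districts. The voters sort themselves, and one division has to serve for all topics at once.

Our first model goes back to Hotelling [13] and Downs [8]. Frongillo et al. [11] show that pure equilibria cover every voter's ideal position once the number of competitors exceeds the reciprocal of the frequency of the rarest position. We are interested in the range where there are fewer parties than opinions.

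Our second model is the weighted assembly of Chamberlin and Courant [3], with Hamming distance as the measure of misrepresentation. The decisions of elected committees on binary topics have been evaluated by Skowron [20], Jaworski and Skowron [14], and Pivato and Soh [17].

The closest earlier results concern randomly drawn representatives. Cohensius et al. [5] study proxy voting with conditionally independent opinions, where votes flow to the most extreme proxies as the number of topics grows. The example in Section 4 uses this effect. Meir, Sandomirskiy and Tennenholtz [15] show that an unweighted random committee of size $k$ is within a factor $1+O(1/\sqrt k)$ of the optimal number of mismatches. If its members are weighted by their followers, the worst-case factor is at least $9/8$ for every $k$. For competing or optimal platforms, our construction gives a factor approaching $3$, and we determine how many parties are needed to improve on the resulting representativeness.

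Our tools come from rate-distortion theory [7, 19]. Lemma 5.3 is a form of the standard covering lemma, and the proof of Theorem 5.2 uses a union bound familiar from list decoding [9]. Section 6 builds on the idea that good codes imitate the optimal test channel [22]. We prove the versions that we need.

## 3 Formal Model

There are $n$ voters and $t$ topics. The rows $v_1,\dots,v_n$ of the *voter matrix* $V\in\{\mathrm Y,\mathrm N\}^{n\times t}$ contain the voters' opinions. Proposals and platforms are vectors in $\{\mathrm Y,\mathrm N\}^t$. Let $d(p,q)$ be the fraction of topics on which $p$ and $q$ differ, and let $y(p)$ be the fraction of Ys in $p$. Voter $i$ *supports* $p$ if $d(v_i,p)\le 1/2$.

Let $v$ denote a uniformly random voter. As in [10], a proposal $p$ has *absolute representativeness* $R_p=1-\mathbb E\,d(v,p)$. The largest possible value is the average majority $m_V\geq 1/2$, which the topic-wise majority attains. The *relative representativeness* of $p$ is $r_p=R_p/m_V$.

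A *party system* is a list $P=(p_1,\dots,p_k)$ of platforms. Each voter votes for a nearest party, and splits the vote equally in case of a tie. We write $P(v)$ for the platform that $v$ votes for, chosen at random in case of a tie. Seat shares equal vote shares. The *outcome* $o(P)$ follows the majority of seats on each topic, with ties broken arbitrarily. The *misrepresentation* of $P$ is

$$D(P)=\mathbb E\, d(v,P(v)).$$

**Definition 3.1.** Let $\sigma$ be a probability distribution over systems of $k$ parties.

- It is an *equilibrium* if no party can increase its expected vote share by switching to a fixed platform while the others keep theirs.
- It is *optimal* if it only uses systems that minimize $D$.
- It is *responsive* if it is an equilibrium or optimal.

We write $D(\sigma)$, $r(\sigma)$ and $y(\sigma)$ for the expectations of $D(P)$, $r_{o(P)}$ and $y(o(P))$ under $\sigma$.

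Our equilibria are the coarse correlated equilibria of the game. They include all pure and mixed Nash equilibria, so they always exist.

Throughout, $t\to\infty$ and $k$ may depend on $t$. Logarithms are to base 2, and $H(x)=-x\log x-(1-x)\log(1-x)$. We use three standard estimates [7, 12].

- A ball of radius $x\le 1/2$ contains at most $2^{tH(x)}$ vectors.
- We have $\binom{t}{xt}\ge 2^{tH(x)}/(t+1)$.
- A sum of $\ell$ independent 0/1 variables deviates from its mean by at least $u$ in a given direction with probability at most $e^{-2u^2/\ell}$. The same holds for a hypergeometric variable with $\ell$ draws (Hoeffding's inequality).

## 4 Few Parties

We begin with a subexponential number of parties. Here a simple electorate already shows what goes wrong.

**Theorem 4.1.** *Let $\varepsilon>0$ and $2\le k\le 2^{o(t)}$. For all large $t$, there is a voter matrix such that*

*(a) every optimal $\sigma$ has $r(\sigma)\le \frac13+\varepsilon$,*

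*(b) every equilibrium has $r(\sigma)\le\frac13+\frac4{3k}+\varepsilon$,*

*(c) if $k=2$, every equilibrium has $r(\sigma)\le\frac13+\varepsilon$.*

*Proof.* Fix a small rational $\eta>0$, and then a much smaller $\gamma>0$. A fraction $1/2-\eta$ of the voters favor Y on all topics. We call the others *skeptics*. The opinions of a random skeptic are independent, and each is Y with probability $1/2-\eta$. Every topic has a majority of $m=3/4-\eta-\eta^2$ for Y, so

$$r(\sigma)=\frac{1-m}{m}+\frac{2m-1}{m}\,y(\sigma)\le\frac{1-m}{m}+\frac23\,y(\sigma).\tag{1}$$

The expected distance between a skeptic and a platform $p$ is $1/2-\eta+2\eta\,y(p)$. Fix any party system. By Hoeffding's inequality, all but a fraction $2ke^{-2\eta^2\gamma^2t}=o(1)$ of the skeptics have all $k$ distances strictly within $\eta\gamma$ of their expectations. For large $t$, these skeptics make up at least $1/2+\eta/2$ of all voters. Among the $k$ platforms, they strictly prefer $q$ to $p$ whenever $y(p)\ge y(q)+\gamma$.

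Let $z=\min_i y(p_i)$. Then the parties with $y(p_i)<z+\gamma$ hold at least $1/2+\eta/2$ of the seats. On a topic decided Y, these parties must contribute at least $\eta/2$ of all seats to Y. On an average topic they contribute at most $z+\gamma$. Hence

$$y(o(P))\le 2(z+\gamma)/\eta.\tag{2}$$

(a) A system containing the all-Y and the all-N platform has $D\le(\frac12+\eta)(\frac12-\eta)$. Every system has $D\ge(\frac12+\eta)(\frac12-\eta+2\eta z-\eta\gamma-o(1))$. So an optimal system has $z\le\gamma$, and (2) gives $y(\sigma)\le4\gamma/\eta$.

(b) Some party has expected share at most $1/k$. By switching to all-N, it wins at least half of the votes whenever $z\ge\gamma$. Thus $\Pr[z\ge\gamma]\le 2/k$, and $y(\sigma)\le 4\gamma/\eta+2/k$.

(c) Let $f(q,p)=-f(p,q)$ be the share of $q$ minus the share of $p$ when the two compete. We have $f(q,p)\ge\eta$ if $y(p)\ge y(q)+\gamma$. Party 1 could secure an expected share of $1/2$ by playing an independent copy of $p_2$. So party 2 gets at most $1/2$ in equilibrium, and therefore $\mathbb E f(q,p_1)\le0$ for all $q$.

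Let $T(x)=\Pr[y(p_1)>x]$. Choosing $q$ to be all-N shows that $T(\gamma)<1$. For $x\ge\gamma$, let $q$ be an independent copy of $p_1$ conditioned on $y(q)\le x$. By antisymmetry, the event $y(p_1)\le x$ contributes zero to $\mathbb E f(q,p_1)$. Consequently,

$$0\ge\eta\,T(x+\gamma)-\big(T(x)-T(x+\gamma)\big),$$

that is, $T(x+\gamma)\le T(x)/(1+\eta)$. It follows that $\mathbb E z\le\gamma\sum_{i\ge0}T(i\gamma)\le\gamma(2+1/\eta)$. By (2), $y(\sigma)\le 2\gamma(3+1/\eta)/\eta$.

In all three cases, the claim follows from (1) when $\eta$ and then $\gamma$ are small enough. ∎

For guarantees we need two lemmas, which are also the basis of the later sections. The first bounds the loss in representativeness by the misrepresentation.

**Lemma 4.2.** *Every party system satisfies $R_{o(P)}\ge\max\{1-m_V,\ m_V-2D(P)\}$.*

*Proof.* The first bound holds for every proposal. Let $m_j$ be the size of the majority on topic $j$. If the parliament decides against this majority, the fraction of matches on topic $j$ drops by $2m_j-1$. In that case at most half of the seats hold the majority opinion, so $v$ and $P(v)$ differ on topic $j$ with probability at least $m_j-1/2$. Averaging over the topics gives the second bound. ∎

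The second lemma says that responsive parties serve every voter whom a new platform could reach with probability much larger than $1/k$.

**Lemma 4.3.** *Let $X$ be a random platform, and let $\delta_1,\dots,\delta_n\ge0$ satisfy $\Pr[d(v_i,X)\le\delta_i]\ge\pi>0$ for all $i$. Then every responsive $\sigma$ satisfies*

$$D(\sigma)\le\frac1n\sum_{i=1}^n\delta_i+\frac1{k\pi}.$$

*Proof.* Call voter $i$ *unserved* if every party is farther than $\delta_i$ from $v_i$. If $u$ is the expected fraction of unserved voters, the expected misrepresentation is at most $\frac1n\sum_i\delta_i+u$.

In an equilibrium, some party has expected share at most $1/k$. Suppose it switches to $X$, drawn independently of $P$. It then wins the whole vote of each unserved voter with probability at least $\pi$. This switch is an average of switches to fixed platforms, so it is not profitable. Hence $u\pi\le1/k$.

For optimal $\sigma$, consider the system of $k$ independent copies of $X$. It has $u\le(1-\pi)^k\le1/(k\pi)$, and the misrepresentation of an optimal system is no larger than its expected misrepresentation. ∎

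**Corollary 4.4.** *For every voter matrix, every equilibrium has $r(\sigma)\ge\frac{k-2}{3k+2}$, and every optimal $\sigma$ has $r(\sigma)\ge\frac13$.*

*Proof.* Apply Lemma 4.3 with the topic-wise majority as $X$, $\delta_i=d(v_i,X)$ and $\pi=1$. This gives $D(\sigma)\le1-m_V+1/k$. By Lemma 4.2,

$$r(\sigma)\ge\max\left\{\frac1{m_V}-1,\ 3-\frac{2+2/k}{m_V}\right\}.$$

The right side is smallest at $m_V=\frac34+\frac1{2k}$, where it equals $\frac{k-2}{3k+2}$. An optimal system has $D\le1-m_V$, and the same calculation gives $1/3$. ∎

So for optimal platforms, the worst case converges to $1/3$ for every $2\le k\le2^{o(t)}$. For equilibria, it is within $O(1/k)+o(1)$ of $1/3$.

## 5 Many Parties

With $2^t$ parties, there are enough platforms to match every voter exactly. We now determine how the guarantee moves from $1/3$ to $1$.

**Definition 5.1.** Let

$$r^-_{t,k}=\inf_V\inf_\sigma r(\sigma)\qquad\text{and}\qquad r^+_{t,k}=\inf_V\sup_\sigma r(\sigma),$$

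where $V$ ranges over all voter matrices with $t$ topics, and $\sigma$ over the responsive distributions with $k$ parties.

Thus $r^-_{t,k}$ is guaranteed whichever responsive distribution arises, and $r^+_{t,k}$ is guaranteed if we may pick the best one. Considering only Nash equilibria, or only optimal systems, gives a value between the two.

The function $H(m)-H(m-1/2)$ decreases strictly from $1$ to $0$ on $[1/2,3/4]$. For $\alpha\in[0,1]$, let $m_\alpha$ be the point where it equals $\alpha$, and let $\rho(\alpha)=(1-m_\alpha)/m_\alpha$. The function $\rho$ is continuous and increasing. We will show that it is the limit of both $r^-_{t,k}$ and $r^+_{t,k}$.

### 5.1 Upper Bound

We generalize Figure 1. The voters form clusters. Every voter leans towards Y, but the center of every cluster leans slightly towards N. The main task is to show that parties can serve the voters well only by moving close to these centers.

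**Theorem 5.2.** *Let $\alpha\in[0,1)$, $1/2<m<m_\alpha$ and $\varepsilon\in(0,1)$. There is a constant $s$ with the following property. If $k\to\infty$ and $\log k/t\to\alpha$, then for all large $t$ there is a voter matrix with at most $sk$ voters such that*

- *every voter favors Y on at least $mt$ topics, and*
- *every responsive $\sigma$ has $y(\sigma)\le\varepsilon$.*

*In particular, every responsive $\sigma$ has $r(\sigma)\le(1-m+\varepsilon)/m$.*

*Proof.* Let $a=1-m$. Then $1/4<a<1/2$ and $H(a)-H(1/2-a)>\alpha$. Choose $b\in(1/2,2a)$ so close to $1/2$ that $\delta=b-a$ satisfies $H(a)-H(\delta)>\alpha$. Since $b<2a$, we have $2\delta<b$. So we can choose $\gamma>0$ with

$$\delta+\gamma<\tfrac12,\qquad\gamma<1-\frac{2\delta}b,\qquad H(a)-H(\delta+\gamma)>\alpha+\gamma.\tag{3}$$

Define the constants

$$\beta=\frac{b-1/2}2,\qquad\xi=\frac{\varepsilon\beta\gamma}8,\qquad L=\lceil3/\xi^2\rceil,\qquad s=\lceil L^2/\xi^2\rceil.$$

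Now round $a$ and $b$ down to multiples of $1/t$, and keep $\delta=b-a$. For large $t$, the inequalities (3) remain true.

*The voter matrix.* Draw $M=\lceil\xi k\rceil$ *centers* independently and uniformly from the vectors with exactly $bt$ Ns. For each center, create a *cluster* of $s$ voters. Each of these voters is obtained independently, by changing a uniformly random set of $\delta t$ of the center's Ns to Ys. Let $c(v)$ be the center of voter $v$.

There are $n=Ms\le sk$ voters. Each is at distance $\delta$ from its center, and is uniformly distributed over the vectors with exactly $at$ Ns. We claim that the following three properties hold with probability $1-o(1)$.

(i) For every platform $p$, fewer than $L$ clusters contain a voter within distance $\delta+\gamma$ of $p$.

(ii) For every platform $p$, fewer than $L$ voters in each cluster satisfy

$$d(v,p)<\delta+\gamma\,d(c(v),p)-\xi.\tag{4}$$

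(iii) On all but $\varepsilon t/2$ topics, a fraction of at least $1/2+\beta$ of the centers have N.

For (i), fix $p$. By (3), a given voter is within distance $\delta+\gamma$ of $p$ with probability at most

$$2^{tH(\delta+\gamma)}\Big/\binom t{at}\le(t+1)\,2^{-(\alpha+\gamma)t}.$$

Voters in different clusters are independent, and $n\le2^{\alpha t+o(t)}$. We take a union bound over all $p$ and all sets of $L$ voters from different clusters. This bounds the failure probability by $2^{t-L\gamma t+o(t)}$, which tends to zero since $L\gamma>1$.

For (ii), fix $p$ and a cluster, and condition on its center $c$. Let $S$ be the set of topics on which $p$ differs from $c$. For a voter $v$ of the cluster, let $F$ be the set of topics on which $v$ differs from $c$. Then

$$d(v,p)=\delta+d(c,p)-2|F\cap S|/t.$$

The variable $|F\cap S|$ is hypergeometric with at most $t$ draws and mean at most $(\delta/b)|S|$. By (3), the mean of $d(v,p)$ is therefore at least $\delta+\gamma\,d(c,p)$. By Hoeffding's inequality, (4) has probability at most $e^{-\xi^2t/2}$. Given $c$, the voters of the cluster are independent. So (ii) fails with probability at most $2^tMs^Le^{-3t/2}$. This tends to zero, since $M\le2^t$ for large $t$ and $4<e^{3/2}$.

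For (iii), the centers have N on a given topic independently with probability $b$. By Chebyshev's inequality, the fraction of Ns is below $1/2+\beta$ with probability $O(1/M)=o(1)$. Markov's inequality gives the claim.

Fix a voter matrix with all three properties.

*Parties stay close to the centers.* Consider any party system $P$. Call a voter *exceptional* if (4) holds for some platform $p$ of $P$. Inequality (4) implies $d(v,p)\le\delta+\gamma$. So by (i) and (ii), each platform makes at most $L^2$ voters exceptional. The fraction of exceptional voters is therefore at most $kL^2/(Ms)\le\xi$.

For all other voters, (4) fails for $p=P(v)$. Since the right side of (4) is at most 1, averaging over the voters gives

$$D(P)\ge\delta+\gamma\,\mathbb E\,d(c(v),P(v))-2\xi.\tag{5}$$

Now let $\sigma$ be responsive. Apply Lemma 4.3 with a uniformly random center as $X$, $\delta_i=\delta$ and $\pi=1/M$. For large $t$, this gives $D(\sigma)\le\delta+M/k\le\delta+2\xi$. Together with (5), and averaging over both $P$ and $v$, we obtain

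$$\mathbb E\,d(c(v),P(v))\le4\xi/\gamma.$$

*The outcome.* Consider a topic on which at least a fraction $1/2+\beta$ of the centers have N. All clusters have the same size. So if the parliament decides Y, then $c(v)$ and $P(v)$ differ on this topic with probability at least $\beta$. By (iii),

$$y(\sigma)\le\frac\varepsilon2+\frac{4\xi}{\beta\gamma}=\varepsilon.$$

Finally, $m_V\ge m$, and each voter matches the outcome on at most a fraction $1-m+y(o(P))$ of the topics. This gives the bound on $r(\sigma)$. ∎

For small $\varepsilon$, Markov's inequality shows that $y(o(P))<m-1/2$ with probability close to 1. In that case, not a single voter supports the outcome.

### 5.2 Lower Bound

It remains to show that no voter matrix is worse. For $\alpha\in(0,1)$ and $a\in[0,1]$, let $\delta_\alpha(a)$ be the smallest $\delta\in[0,1/2]$ with $H(\delta)\ge H(a)-\alpha$. Note that $\delta_\alpha(a)\le\min\{a,1-a\}$ and $\delta_\alpha(a)<1/2$.

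**Lemma 5.3.** *There is a random platform $X$ such that, for all $a$ and every vector $w$ with exactly $at$ Ns,*

$$\Pr\big[d(w,X)\le\delta_\alpha(a)+t^{-1/2}\big]\ge2^{-\alpha t-o(t)}.$$

*The $o(t)$ term does not depend on $w$.*

*Proof.* Fix $a$ and let $\delta=\delta_\alpha(a)$. Let the entries of $X_a$ be N independently with probability $(a-\delta)/(1-2\delta)$. Obtain $U$ by flipping each entry of $X_a$ independently with probability $\delta$. The entries of $U$ are then N independently with probability $a$, so $\Pr[U=w]=2^{-tH(a)}$.

Conditioned on $U=w$, the flips are still independent. Their expected fraction is

$$a\Pr[\text{flip}\mid U_j=\mathrm N]+(1-a)\Pr[\text{flip}\mid U_j=\mathrm Y]=\delta.$$

Let $B$ be the set of vectors $x$ with $|d(w,x)-\delta|\le t^{-1/2}$. By Chebyshev's inequality, $\Pr[X_a\in B\mid U=w]\ge3/4$.

A vector $x\in B$ at distance $u$ from $w$ is turned into $w$ with probability

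$$\delta^{ut}(1-\delta)^{(1-u)t}\le2^{-tH(u)}\le2^{-tH(\delta)+o(t)}.$$

The first step holds because the left side is maximal for $\delta=u$. The second uses the uniform continuity of $H$. Therefore

$$\tfrac34\,2^{-tH(a)}\le\Pr[X_a\in B,\ U=w]\le\Pr[X_a\in B]\,2^{-tH(\delta)+o(t)},$$

and $\Pr[X_a\in B]\ge2^{-\alpha t-o(t)}$. Finally, let $X=X_a$ for a uniformly random $a\in\{0,1/t,\dots,1\}$. This loses only a factor $t+1$. ∎

In Theorem 5.2, all voters have the same number of Ns. Since $\delta_\alpha$ is not concave, a mixture of different voters could conceivably be harder to serve. Lemma A.1 in the Appendix rules this out at the relevant point. It gives a slope $\tau>0$ such that

$$\delta_\alpha(a)\le m_\alpha-\tfrac12+\tau\,\big(a-(1-m_\alpha)\big)\qquad\text{for all }a\in[0,1].\tag{6}$$

We can now prove our main result.

**Theorem 5.4.** *If $k\to\infty$ and $\log k/t\to\alpha\in[0,1]$, then*

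$$\lim_{t\to\infty}r^-_{t,k}=\lim_{t\to\infty}r^+_{t,k}=\rho(\alpha).$$

*Proof.* For $\alpha<1$, Theorem 5.2 with $m\to m_\alpha$ and $\varepsilon\to0$ gives $\limsup r^+_{t,k}\le\rho(\alpha)$. For $\alpha=1$ this bound is trivial. It remains to prove $\liminf r^-_{t,k}\ge\rho(\alpha)$. For $\alpha=0$, this follows from Corollary 4.4.

Let $0<\alpha'<\alpha$ and $m=m_{\alpha'}$. Consider any voter matrix $V$ and any responsive $\sigma$. If $m_V\le m$, Lemma 4.2 gives $r(\sigma)\ge(1-m_V)/m_V\ge\rho(\alpha')$.

Suppose that $m_V>m$. After renaming the options, Y is a majority opinion on every topic. Let $a_i$ be the fraction of Ns of voter $i$, so that the $a_i$ have average $1-m_V$. Apply Lemma 4.3 with the platform of Lemma 5.3 for $\alpha'$. Since $\alpha'<\alpha$, we have $k\pi\to\infty$. By (6),

$$D(\sigma)\le\frac1n\sum_i\delta_{\alpha'}(a_i)+o(1)\le m-\tfrac12+\tau(m-m_V)+o(1)\le m-\tfrac12+o(1).$$

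The error term depends on neither $V$ nor $\sigma$. Lemma 4.2 now gives

$$r(\sigma)\ge1-\frac{2m-1}{m_V}-o(1)\ge1-\frac{2m-1}m-o(1)=\rho(\alpha')-o(1).$$

Letting $\alpha'\to\alpha$ completes the proof. ∎

Table 1 lists some values.

| Guarantee $\rho(\alpha)$ | 1/3 | 0.4 | 0.5 | 2/3 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|---|
| Exponent $\alpha$ | 0 | 0.114 | 0.268 | 0.502 | 0.682 | 0.822 | 0.975 |

*Table 1: A guarantee of $\rho(\alpha)$ takes $2^{(\alpha+o(1))t}$ parties. Exponents are rounded.*

The number $m_\alpha$ plays the role of Wagner's threshold of $3/4$ for parliaments. By Theorem 5.2, any smaller average majority can be reversed almost completely. For any larger average majority, the proof above keeps the expected absolute representativeness bounded away from its minimum $1-m_V$.

## 6 Independent Opinions

We now turn from worst cases to a natural family of electorates. Write $+1$ for Y and $-1$ for N. The voters form a constant number of groups, where group $g$ makes up a fraction $w_g$ of the electorate. The opinions of a random member of group $g$ are independent, with mean $x_{gj}$ on topic $j$. So the margin in a referendum on topic $j$ is $\sum_gw_gx_{gj}$. We compare it with the margin $z_j(P)=\mathbb E\,P(v)_j$ in parliament.

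Let $a_{gj}=(1-|x_{gj}|)/2$ be the size of the minority within group $g$, and write $u^+=\max\{u,0\}$. For $\alpha\in(0,1]$, let $\theta_g$ be the smallest $\theta\ge0$ with

$$\frac1t\sum_j\big(H(a_{gj})-H(\theta)\big)^+\le\alpha.\tag{7}$$

Equality holds in (7) if $\theta_g>0$. Moreover, $\theta_g\le\bar\theta$, where $\bar\theta<1/2$ solves $H(\bar\theta)=1-\alpha$. Finally, let $A(x,\theta)$ be the number $x/(1-2\theta)$, truncated to $[-1,1]$.

**Theorem 6.1.** *If $\log k/t\to\alpha\in(0,1]$, then, uniformly over all responsive $\sigma$,*

$$\mathbb E_{P\sim\sigma}\ \frac1t\sum_{j=1}^t\Big|z_j(P)-\sum_gw_gA(x_{gj},\theta_g)\Big|\to0.$$

*Proof.* Let $D_g=\frac1t\sum_j\min\{a_{gj},\theta_g\}$. We first show that

$$D(\sigma)\le\sum_gw_gD_g+o(1).\tag{8}$$

Fix $\varepsilon>0$ with $\bar\theta+\varepsilon<1/2$, and let $\Delta=H(\bar\theta+\varepsilon)-H(\bar\theta)>0$. Consider a group $g$ and let $\theta'=\theta_g+\varepsilon$. We couple the opinion vector $U$ of a random member with a platform $X_g$, independently for each topic. If $a_{gj}\le\theta'$, then $X_{gj}$ is the majority opinion of the group. Otherwise $X_{gj}$ has mean $x_{gj}/(1-2\theta')$, and $U_j$ is obtained by flipping it with probability $\theta'$. Then $\mathbb E\,d(U,X_g)\le D_g+\varepsilon$.

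Let $Z=\log(\Pr[U\mid X_g]/\Pr[U])$, evaluated at the realized pair. This is a sum of $t$ independent terms of absolute value at most $\log(1/\varepsilon)$. Its mean is

$$\sum_j\big(H(a_{gj})-H(\theta')\big)^+\le(1-\Delta)\alpha t.$$

Here we used (7), the bound $H(\theta')-H(\theta_g)\ge\Delta$ from concavity, and $(u-\Delta)^+\le(1-\Delta)u$ for $u\in[0,1]$.

By Chebyshev's inequality, with probability $1-o(1)$ we have both $d(U,X_g)\le D_g+2\varepsilon$ and $Z\le(1-\Delta/2)\alpha t$. Hence, for all but an $o(1)$ fraction of the members, this event has probability at least $1/2$ given $U$. By Bayes' rule, $\Pr[X_g]=2^{-Z}\Pr[X_g\mid U]$. So an independent copy of $X_g$ is within distance $D_g+2\varepsilon$ of such a member with probability at least $2^{-(1-\Delta/2)\alpha t-1}$.

Apply Lemma 4.3 to $X_g$ for a uniformly random $g$. We use radius $D_g+2\varepsilon$ for these members and radius 1 for all others. Since $\varepsilon$ was arbitrary, (8) follows.

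Now fix a party system $P$. Let $U$ be the opinion vector of a random member of group $g$, and let $Q$ be the platform this member votes for. The entries of $U$ are independent and $Q$ takes at most $k$ values. So the mutual informations satisfy

$$\sum_jI(U_j;Q_j)\le I(U;Q)\le\log k.$$

Let $\lambda(\theta)=1/H'(\theta)$, with $\lambda(0)=0$, and define

$$\Gamma_{gj}=\Pr[U_j\ne Q_j]-\min\{a_{gj},\theta_g\}+\lambda(\theta_g)\Big(I(U_j;Q_j)-\big(H(a_{gj})-H(\theta_g)\big)^+\Big).$$

Either $\lambda(\theta_g)=0$, or equality holds in (7). Since $\lambda(\theta_g)\le\lambda(\bar\theta)$, in both cases

$$\frac1t\sum_j\Gamma_{gj}\le\mathbb E\,d(U,Q)-D_g+o(1).$$

By (8), the expectation of $\sum_gw_g\frac1t\sum_j\Gamma_{gj}$ under $\sigma$ is at most $o(1)$. By Lemma A.2 in the Appendix, for every $\varepsilon>0$ there is a constant $K$ with $|\mathbb EQ_j-A(x_{gj},\theta_g)|\le\varepsilon+K\Gamma_{gj}$. Averaging over groups, topics and party systems proves the theorem. ∎

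With a single group, amplification does not change the sign of any margin, and the representativeness tends to 1. The loss comes from amplifying different groups unequally.

For example, suppose that 30% of the voters favor Y on all topics, and the others favor Y on each topic with probability $0.4$. Then Y wins every referendum with 58%. In parliament, the margin on almost every topic approaches

$$0.3-0.7\min\left\{1,\frac{0.2}{1-2\theta}\right\},\qquad\text{where }H(\theta)=\big(H(0.4)-\alpha\big)^+.$$

This is negative for all $0<\alpha\le0.13$.

## 7 Conclusion

We have determined the asymptotic price of proportional representation for every exponential growth rate of the number of parties. Beating a representativeness of $1/3$ by a constant with a growing number of parties requires exponentially many of them. In contrast, a committee of $O(1/\varepsilon^2)$ randomly drawn voters achieves $1-\varepsilon$ for any number of topics [15].

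Some questions remain. For fixed $k$, we know the limit exactly for optimal platforms, but only up to $O(1/k)$ for equilibria. Furthermore, our voters vote sincerely, and our parliament decides each topic separately. It would be interesting to know whether strategic voting, coalition agreements or ranked ballots allow a small number of parties to represent the voters well.

## A Appendix

**Lemma A.1.** *For every $\alpha\in(0,1)$, there is a $\tau\in(0,1)$ such that (6) holds.*

*Proof.* Let $a_0=1-m_\alpha$ and $\delta_0=m_\alpha-1/2$. Then $0<\delta_0<1/4$, $a_0=1/2-\delta_0$ and $H(a_0)-H(\delta_0)=\alpha$. Set $\tau=H'(a_0)/H'(\delta_0)\in(0,1)$ and $\ell(a)=\delta_0+\tau(a-a_0)$. We have $\ell(1)\le\delta_0+1-a_0\le1$.

We next show that $\ell(0)\ge0$. With $\varphi(x)=x\ln\frac{1-x}x$, this is equivalent to $\varphi(\delta_0)\ge\varphi(1/2-\delta_0)$. The function $\psi(x)=\varphi(x)-\varphi(1/2-x)$ is continuous on $[0,1/4]$ and vanishes at both endpoints. On this interval,

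$$(\tfrac12-x)(\tfrac12+x)^2-x(1-x)^2=(\tfrac14-x)(2x^2-x+\tfrac12)\ge0.$$

Since $\varphi''(x)=-1/(x(1-x)^2)$, this shows that $\psi$ is concave. Hence $\psi(\delta_0)\ge0$, as required.

From $\ell(0)\ge0$ and $\ell(1)\le1$ we get $\ell(a)\ge\tau a$ and $1-\ell(a)\ge\tau(1-a)$. So on $(0,1)$, the function $F(a)=H(a)-H(\ell(a))$ satisfies

$$F''(a)\ln2=-\frac1{a(1-a)}+\frac{\tau^2}{\ell(a)(1-\ell(a))}\le0.$$

Furthermore, $F'(a_0)=0$ and $F(a_0)=\alpha$. Thus $H(\ell(a))\ge H(a)-\alpha$ for all $a\in[0,1]$. By the definition of $\delta_\alpha$, this implies $\delta_\alpha(a)\le\ell(a)$. ∎

**Lemma A.2.** *Let $\bar\theta<1/2$ and $\varepsilon>0$. There is a constant $K>0$ with the following property. Let $\theta\in[0,\bar\theta]$, let $U$ and $Q$ be random variables with values in $\{\pm1\}$, and set $x=\mathbb EU$, $a=(1-|x|)/2$ and*

$$\Gamma=\Pr[U\ne Q]-\min\{a,\theta\}+\lambda(\theta)\big(I(U;Q)-(H(a)-H(\theta))^+\big).$$

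*Then $\Gamma\ge0$ and $|\mathbb EQ-A(x,\theta)|\le\varepsilon+K\Gamma$.*

*Proof.* We first show that $\Gamma\ge0$, with equality only if $\mathbb EQ=A(x,\theta)$. Let $u=\Pr[U\ne Q]$ and $u_q=\Pr[U\ne Q\mid Q=q]$. Then

$$I(U;Q)=H(a)-\sum_q\Pr[Q=q]\,H(u_q)\ge H(a)-H(u).$$

If $\theta=0$, then $\Gamma=u$ and the claim is clear.

If $0<\theta\le a$, then

$$\Gamma=\lambda(\theta)\sum_q\Pr[Q=q]\,\big(H(\theta)+H'(\theta)(u_q-\theta)-H(u_q)\big).$$

By strict concavity, $\Gamma\ge0$, and equality forces $u_q=\theta$ for every value $q$ that occurs. In that case $x=(1-2\theta)\,\mathbb EQ$.

If $a<\theta$, then $\Gamma=u-a+\lambda(\theta)I(U;Q)$. For $u<a$ we have $I(U;Q)\ge H(a)-H(u)>H'(\theta)(a-u)$, so $\Gamma>0$. For $u\ge a$ we have $\Gamma\ge0$, with equality only if $u=a$ and $Q$ is independent of $U$. Since $a<1/2$, this forces $Q=\operatorname{sign}(x)$ almost surely. This value equals $A(x,\theta)$, because $|x|>1-2\theta$.

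Finally, $\Gamma$ and $|\mathbb EQ-A(x,\theta)|$ are continuous functions of $\theta$ and the joint distribution of $(U,Q)$, which range over a compact set. On the closed subset where $|\mathbb EQ-A(x,\theta)|\ge\varepsilon$, the function $\Gamma$ is therefore at least some $\kappa>0$. We can take $K=2/\kappa$. ∎

## References

[1] G. E. M. Anscombe. On frustration of the majority by fulfilment of the majority's will. *Analysis* 36, 1976.

[2] C. Baharav, A. Constantinescu, and R. Wattenhofer. Condorcet winners and Anscombe's paradox under weighted binary voting. *AAMAS*, 2025. arXiv:2502.14639.

[3] J. R. Chamberlin and P. N. Courant. Representative deliberations and representative decisions: Proportional representation and the Borda rule. *American Political Science Review* 77, 1983.

[4] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *ACM Transactions on Economics and Computation* 8, 2020. (The property of equilibria used in Lemma 4.3 is that of their stable lotteries.)

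[5] G. Cohensius, S. Mannor, R. Meir, E. Meirom, and A. Orda. Proxy voting for better outcomes. *AAMAS*, 2017. arXiv:1611.08308.

[6] A. Constantinescu and R. Wattenhofer. Computing the best policy that survives a vote. *AAMAS*, 2023. arXiv:2303.00660.

[7] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. 2nd edition, Wiley, 2006.

[8] A. Downs. *An Economic Theory of Democracy*. Harper, 1957.

[9] P. Elias. Error-correcting codes for list decoding. *IEEE Transactions on Information Theory* 37, 1991.

[10] R. Fritsch and R. Wattenhofer. The price of majority support. *AAMAS*, 2022. arXiv:2201.12303.

[11] R. Frongillo, M. Hsu, M. Monroe, and A. Thilagar. Equilibria in large position-optimization games. arXiv:2602.15225, 2026.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[13] H. Hotelling. Stability in competition. *Economic Journal* 39, 1929.

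[14] M. Jaworski and P. Skowron. Evaluating committees for representative democracies: The distortion and beyond. *IJCAI*, 2020.

[15] R. Meir, F. Sandomirskiy, and M. Tennenholtz. Representative committees of peers. *Journal of Artificial Intelligence Research* 71, 2021.

[16] H. Nurmi. *Voting Paradoxes and How to Deal with Them*. Springer, 1999.

[17] M. Pivato and A. Soh. Weighted representative democracy. *Journal of Mathematical Economics* 88, 2020.

[18] D. W. Rae and H. Daudt. The Ostrogorski paradox: A peculiarity of compound majority decision. *European Journal of Political Research* 4, 1976.

[19] C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, Part 4, 1959.

[20] P. Skowron. What do we elect committees for? A voting committee model for multi-winner rules. *IJCAI*, 2015.

[21] C. Wagner. Anscombe's paradox and the rule of three-fourths. *Theory and Decision* 15, 1983.

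[22] T. Weissman and E. Ordentlich. The empirical distribution of rate-constrained source codes. *IEEE Transactions on Information Theory* 51, 2005.
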